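# Truthful Approximation Schemes for Market Intermediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the market intermediation problem of Jain and Wilkens, in which an intermediary stands between one unit-demand buyer and $n$ sellers with independent private costs. They reduce the problem to algorithmic pricing, provided the pricing algorithm is monotone for the sellers. For independent item values they obtain ratios of $\frac12$, $\frac{e-1}{2e}$ and $\frac12$ under full, $k$-limited and cascading attention.

We raise all three ratios to $1-\varepsilon$ for independent values and costs with explicitly listed finite supports. The mechanisms are universally truthful and run in polynomial time for each fixed $\varepsilon$.

We also remove monotonicity from the reduction, at an additive cost. In the same attention models, values may then be correlated, as long as sale probabilities can be computed. For fixed $\varepsilon$, polynomially many calls to any pricing algorithm give a truthful-in-expectation mechanism that loses at most $\varepsilon H$, where $H$ is a known bound on the buyer's expected payment.

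## 1 Introduction

An online marketplace decides which listings a shopper sees and what they cost. It does not own the goods, so it must also learn from the sellers what a sale would cost them. The two tasks interact. A pricing algorithm may earn nearly the optimal profit and still sell an item more often when its seller reports a higher cost. No payment rule makes such an algorithm truthful.

The economics of this problem goes back to the broker of Myerson and Satterthwaite [17]. Jain and Wilkens [14] extend that model to many sellers. They show that an $\alpha$-approximation for pricing yields an $\alpha$-approximation for intermediation if it is monotone, and they give the three constant ratios above. They also show that a single item earns a $1/(e\ln n)$ fraction of the optimum when values are independent with monotone hazard rates. We know of no better truthful polynomial-time ratios for their attention models.

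Pricing without strategic sellers is much better understood. For independent values, exact optimization is NP-hard [9]. Constant factors [6, 7] were followed by approximation schemes, first for monotone hazard rates [4] and then, in work of Bowers et al. [3], for discrete and for regular distributions. Sequential pricing and related ordering problems also have approximation schemes [5, 18]. These results do not provide monotonicity in costs. The closest truthful result is due to Liu, Zhang and Wang [15]. They give a universally truthful efficient approximation scheme for choosing a set of listings when each item either fits the buyer or does not, and he picks uniformly among those that fit. In that problem the platform sets no item prices.

A separate line of work makes arbitrary algorithms truthful. Hartline and Lucier [13] do so for Bayesian incentive compatibility. Dughmi and Roughgarden [10] obtain truthfulness in expectation for packing problems with a fully polynomial approximation scheme. General dominant-strategy reductions face lower bounds [8, 19], as do maximal-in-distributional-range reductions with priors [12]. Our reduction is more specialized: it uses the facts that at most one item is sold and that any item can be given away.

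**Results.** Throughout, costs are independent and have explicitly listed finite supports.

We first treat a general buyer (Theorem 3.1). For fixed $\varepsilon$, any pricing algorithm can be turned in polynomial time into a mechanism that is exactly truthful in expectation, in dominant strategies. An $\alpha$-approximation yields revenue at least $\alpha\cdot\mathrm{OPT}-\varepsilon H$. Here $H$ bounds the buyer's expected payment, and the loss has no factor of $n$. We need computable sale probabilities and payments, the ability to give an item away, and either substitution between items or virtual costs at most $H$.

Next we take independent values with explicitly listed finite supports. We give a universally truthful $(1-\varepsilon)$-approximation under full and $k$-limited attention (Theorem 4.1 and Corollary 4.2). There is no additive loss and no hazard rate assumption. All coins can be published before the sellers report.

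Finally, we obtain the same guarantee under cascading attention, with any number of slots (Theorem 5.1).

The exponents of the running times grow quickly with $1/\varepsilon$, and these mechanisms are far less simple than those of [14].

## 2 The Market Intermediation Problem

Seller $i$ has one item and incurs a private cost $c_i\sim\mathcal C_i$ if it sells. Costs are nonnegative and independent of one another and of the buyer.

After collecting reports, the intermediary presents the buyer with a *protocol* $o$ from some permitted class. A protocol has an expected buyer payment $r(o)\ge0$ and sale probabilities $x_i(o)$, with $\sum_i x_i(o)\le1$. The empty protocol, with $r=0$ and $x=0$, is always permitted. For a vector $\theta\ge0$ of costs, define the profit and the optimal profit by
$$P(o,\theta)=r(o)-\theta\cdot x(o),\qquad \Pi(\theta)=\sup_o P(o,\theta).$$
A *pricing algorithm* maps $\theta$ to a protocol. It is *monotone* if $x_i$ is nonincreasing in $\theta_i$ for every $i$ and $\theta_{-i}$.

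A mechanism is *truthful in expectation* if, whatever the others report, a true report maximizes a seller's expected utility and makes it nonnegative. It is *universally truthful* if this holds for every outcome of the mechanism's coins. As in [14], utilities are always averaged over the buyer's behavior. Revenue is the buyer's payment less the payments to sellers. We write $\mathrm{OPT}$ for the supremum of expected revenue over truthful-in-expectation mechanisms that use permitted protocols.

**Attention Models.** A *display* is a list of items with prices $p_i\ge0$. The buyer has values $v_i\ge0$ and *accepts* item $i$ if $v_i\ge p_i$.

- Under *$k$-limited attention*, at most $k$ items are displayed. The buyer takes the accepted item with the largest $v_i-p_i$, breaking ties by lowest index. *Full attention* is the case $k=n$.
- Under *cascading attention*, at most $k$ items are displayed in a chosen order, and the buyer takes the first one he accepts.

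These models satisfy *substitution*, even for correlated values: deleting items from a display gives another permitted display and never lowers the sale probability of a remaining item.

**Representation.** Each $\mathcal C_i$ is a list of rational support points and probabilities, and reports lie in the support. In Sections 4 and 5 the values $v_i\sim\mathcal V_i$ are independent and listed in the same way. We write $N$ for the input length. A draw from an explicit rational distribution counts as one step.

### 2.1 Virtual Costs

Let $\mathcal C_i$ have support $c^1<\dots<c^J$ and cumulative probabilities $F_1,\dots,F_J$, with $F_0=0$. The *(ironed) virtual cost* $\theta_i(c^j)$ is the slope on $[F_{j-1},F_j]$ of the lower convex envelope of the origin and the points $(F_l,c^lF_l)$. It is nonnegative and nondecreasing. We use the standard characterization in the following form.

**Lemma 2.1** ([16, 1]; see [11] for finite supports). *A truthful-in-expectation mechanism with sale probabilities $x(c)$ pays seller $i$ at least $\mathbf E[\theta_i(c_i)x_i(c)]$ in expectation. Conversely, suppose that for every $i$ and $c_{-i}$, the probability $x_i$ is a nonincreasing function of $\theta_i(c_i)$. Then the expected payments*
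$$c^jx_i(c^j,c_{-i})+\sum_{l>j}(c^l-c^{l-1})\,x_i(c^l,c_{-i})$$
*at report $c^j$ are truthful and attain this bound.*

Hence $\mathrm{OPT}\le\mathbf E\,\Pi(\theta(c))$, and a monotone algorithm run on virtual costs earns its expected profit as revenue. This is the reduction of [14]. Payments require one run of the algorithm per support point. They can be made only upon a sale, by dividing by the sale probability.

## 3 Removing Monotonicity in the General Setting

A *gift* of item $i$ is a protocol with $r=0$ and $x_i=1$. In each attention model, showing $i$ alone at price zero is a gift. For a possibly randomized pricing algorithm $A$, let
$$\mathrm{val}(A)=\mathbf E\,P\big(A(\theta(c)),\theta(c)\big).$$

**Theorem 3.1.** *Suppose that gifts are permitted, that $r(o)$ and $x(o)$ can be computed exactly in polynomial time, and that a positive bound $H\ge\sup_o r(o)$ is given. Suppose also that one of the following holds:*

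*(a) all virtual costs are at most $H$;*

*(b) the protocols are displays satisfying substitution.*

*Then for every pricing algorithm $A$ and $\varepsilon\in(0,1)$ there is a truthful-in-expectation mechanism with expected revenue at least $\mathrm{val}(A)-\varepsilon H$. It uses $(N/\varepsilon)^{O(\varepsilon^{-5})}$ time and calls to $A$.*

The proof has three parts.

1. We add noise to the costs. Any violation of monotonicity that survives the noise can be converted into profit.
2. Profit is bounded, so a constant number of conversions leaves little violation on average.
3. Gifts remove what is left.

The first step adapts the distribution-preserving resampling of Hartline and Lucier [13], applied to the noise rather than the prior. Randomly worsening reports is a device of Babaioff, Kleinberg and Slivkins [2], who use it to compute payments.

**Levels.** Scale so that $H=1$, and let $\delta=1/\lceil17/\varepsilon\rceil$. Let $Z=\{\delta,\delta(1+\delta),\delta(1+\delta)^2,\dots\}$, ending at the first level that is at least every virtual cost. Its size $L$ is polynomial in $N/\varepsilon$. Round each $\theta_i$ up to a level $z_i\le(1+\delta)\theta_i+\delta$, and let $\pi=\prod_i\pi_i$ be the law of $z$. Put
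$$\kappa=\frac{\delta^3}2,\qquad T=\frac2{\delta^5},\qquad m=\Big(\frac{18n^3L^2T}{\delta}\Big)^2,\qquad \zeta=\frac{nL}{\sqrt m}=\frac{\delta}{18n^2LT}.$$

Let $\pi_i'$ be $\pi_i$ mixed with the uniform distribution on $Z$, the latter with weight $1/(2n)$. Their product $\pi'$ satisfies
$$\pi'(z)\ge\frac{\pi(z)}2,\qquad \pi'(s,z_{-i})\ge\frac{\pi_{-i}(z_{-i})}{4nL}\quad\text{for all }s\in Z.\tag{1}$$

**Noise.** Given $z\in Z^n$, draw $u\sim\nu(z)$ by setting $u_i=\min\{z_i(1+\delta)^{J_i},\max Z\}$. The $J_i$ are independent, with $\Pr[J_i=0]=1-\delta$ and $\Pr[J_i=j]=\delta^2(1+\delta)^{-j}$ for $j\ge1$. Thus $u\ge z$, and
$$\Pr[u_i=z_i]\ge1-\delta,\qquad \Pr[u_i=s]\ge\delta^2z_i/s\quad\text{for each level }s>z_i.\tag{2}$$

**Solvers.** A *solver* is a randomized map $B$ from $Z^n$ to protocols that always satisfies $P(B(u),u)\ge0$. Since $r\le1$, it also satisfies
$$u\cdot x(B(u))\le1.\tag{3}$$
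For a profile $z$ and $u\sim\nu(z)$, define
$$\Phi_B(z)=\mathbf E\,P(B(u),u)\in[0,1],\qquad g_i(s)=\mathbf E\,x_i(B(s,u_{-i})),$$
$$D_B(z)=\sum_i z_i\Big(\max_{s\ge z_i}g_i(s)-g_i(z_i)\Big).$$
The function $g_i$ depends only on $B$ and $z_{-i}$. The quantity $D_B\ge0$ measures the violation of monotonicity.

We first turn $A$ into a solver.

**Lemma 3.2.** *There is a solver $B_0$, making at most one call to $A$, with $\mathbf E_{z\sim\pi}\Phi_{B_0}(z)\ge\mathrm{val}(A)-4\delta$.*

*Proof.* Replacing unprofitable outputs by the empty protocol, we may assume that $P(A(\theta),\theta)\ge0$ always. Consider the experiment that draws $\theta$ from the prior, rounds it to $z$, and draws $u\sim\nu(z)$.

On input $u$, the solver samples $\theta$ from its conditional law given $u$, which is an explicit product distribution, and computes $o=A(\theta)$. If $u$ has probability zero, it returns the empty protocol. When $u$ comes from the experiment, the sampled pair $(\theta,u)$ has the same law as in the experiment. Also, $o$ is independent of $u$ given $\theta$.

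In case (a), return $o$ if $P(o,u)\ge0$, and the empty protocol otherwise. Here $\max Z\le1+\delta$, so $\mathbf E[u_i\mid\theta]\le z_i+\delta(1+\delta)\le\theta_i+4\delta$. The expected profit at $u$ is therefore at least $P(o,\theta)-4\delta$.

In case (b), return $o$ with all items having $p_i<u_i$ deleted. By substitution, the profit at $u$ is at least $\sum_ix_i(o)(p_i-u_i)^+$. By (2), its expectation is at least $(1-\delta)P(o,z)\ge P(o,z)-\delta$. Finally, $P(o,z)\ge P(o,\theta)-2\delta$ because $\theta\cdot x(o)\le1$. ∎

Next we convert violations into profit, assuming that the center $z$ of the noise is known.

**Lemma 3.3.** *For every solver $B$ there is a procedure $C(z,u)$ that makes at most $nLm+1$ calls to $B$, returns one of the outputs, and satisfies, for every $z$,*
$$\mathbf E_{u\sim\nu(z)}P(C(z,u),u)\ge\Phi_B(z)+\kappa D_B(z)-\zeta/2.$$

*Proof.* For each $i$ and level $s\ge z_i$, estimate $z_ig_i(s)$ from $m$ fresh samples. The samples lie in $[0,1]$ by (3), so the absolute errors have expected sum at most $nL/(2\sqrt m)=\zeta/2$. Let $s_i$ maximize the estimate for seller $i$. Then
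$$\mathbf E\sum_iz_i\big(g_i(s_i)-g_i(z_i)\big)\ge D_B(z)-\zeta/2.\tag{4}$$

Condition on the $s_i$. If $s_i>z_i$, put $b_i=\kappa z_i/(s_i-z_i)$. Since $s_i-z_i\ge\delta s_i/2$, we have $b_i\le\delta^2z_i/s_i$. Form $u'$ from $u$ by treating each such $i$ independently:

- If $u_i=z_i$, change it to $s_i$ with probability $b_i/\Pr[u_i=z_i]$.
- If $u_i=s_i$, change it to $z_i$ with probability $b_i/\Pr[u_i=s_i]$.

Both ratios are at most one by (2). Return $B(u')$.

Mass $b_i$ moves in each direction, so $u'\sim\nu(z)$. The pairs $(u_i,u_i')$ are independent across sellers. Hence
$$\begin{aligned}\mathbf E\,P(B(u'),u)&=\Phi_B(z)+\sum_i\mathbf E\big[(u_i'-u_i)\,x_i(B(u'))\big]\\&=\Phi_B(z)+\sum_{i:\,s_i>z_i}b_i(s_i-z_i)\big(g_i(s_i)-g_i(z_i)\big).\end{aligned}$$
Substitute $b_i(s_i-z_i)=\kappa z_i$ and apply (4). ∎

A solver sees $u$ but not $z$. It can compensate by trying many plausible centers.

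**Lemma 3.4.** *For every solver $B$ there is a solver $B^+$, making at most $m(nLm+1)$ calls to $B$, with*
$$\mathbf E_{z\sim\pi'}\big(\Phi_B(z)+\kappa D_B(z)-\Phi_{B^+}(z)\big)^+\le\zeta.$$

*Proof.* Consider the experiment $z\sim\pi'$, $u\sim\nu(z)$. On input $u$, the solver draws $z^1,\dots,z^m$ independently from the conditional law of $z$ given $u$, again a product distribution. It returns whichever of $C(z^1,u),\dots,C(z^m,u)$ and the empty protocol has the highest profit at $u$.

Let $Y_j=P(C(z^j,u),u)$ and $Y=\max(0,Y_1,\dots,Y_m)$. For the analysis, let $Y_0=P(C(z,u),u)$ use the true center. Given $u$, the variables $Y_0,\dots,Y_m$ are independent and identically distributed. So $Y_0$ is their strict maximum with probability at most $1/(m+1)$. Since $Y_0\le1$ and $Y\ge0$,
$$\mathbf E(Y_0-Y)^+\le\frac1{m+1}\le\frac\zeta2.$$
Now $\mathbf E[Y\mid z]=\Phi_{B^+}(z)$, and Lemma 3.3 bounds $\mathbf E[Y_0\mid z]$ from below. Jensen's inequality gives the claim. ∎

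Starting from $B_0$, put $B_{t+1}=B_t^+$. Let $\bar B$ run $B_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

A *seed* fixes the noise variables $J_i$ and all the coins of $\bar B$. It therefore assigns a protocol $\bar B(u)$ to every profile $z$. Given $m$ independent seeds, call these protocols $o_1(z),\dots,o_m(z)$, and define
$$\hat x(z)=\frac1m\sum_jx(o_j(z)),\qquad \hat d_i(z)=\max_{s\ge z_i}\hat x_i(s,z_{-i})-\hat x_i(z).$$
A profile $z$ is *good* if $\sum_i(1+z_i)\hat d_i(z)\le6\delta$. Seller $i$ is *safe* at $z$ if $(s,z_{-i})$ is good for every $s\in Z$.

> **Algorithm 1: A mechanism from an arbitrary pricing algorithm.**
>
> 1. **Draw** $m$ seeds.
> 2. **Collect** reports and round their virtual costs to $z$.
> 3. **Set** $y_i(z)=(1-6\delta)\max_{s\ge z_i}\hat x_i(s,z_{-i})$ if $i$ is safe, and $y_i(z)=0$ otherwise.
> 4. **If every seller is safe**, present each $o_j(z)$ with probability $(1-6\delta)/m$, and the gift of each $i$ with probability $(1-6\delta)\hat d_i(z)$. **Otherwise**, present the gift of each $i$ with probability $y_i(z)$. Any remaining probability goes to the empty protocol.
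> 5. **Pay** according to Lemma 2.1, applied to $y$.

*Proof of Theorem 3.1.*

*Step 1: truthfulness.* Fix the seeds. If no seller is safe, then $y=0$. Otherwise $z$ is good. By (3), $\sum_i z_i\hat x_i(z)\le1$, so
$$\sum_iy_i\le(1-6\delta)(1+6\delta)\le1,\qquad z\cdot y\le(1-6\delta)(1+6\delta)\le1.$$
The same calculation shows that the probabilities in line 4 sum to at most one. In both branches, item $i$ sells with probability exactly $y_i(z)$.

Safety of $i$ does not depend on $z_i$, and the maximum in line 3 is nonincreasing in $z_i$. Thus $y$ is monotone, and Lemma 2.1 applies.

*Step 2: sellers are usually safe.* Let $e(z)$ be the sum over $t<T$ of the positive parts in Lemma 3.4 for $B=B_t$. Then $\mathbf E_{\pi'}e\le T\zeta$. Telescoping gives
$$\Phi_{\bar B}(z)\ge\Phi_{B_0}(z)-e(z),\qquad D_{\bar B}(z)\le\frac1T\sum_{t<T}D_{B_t}(z)\le\frac{1+e(z)}{\kappa T}=\delta^2(1+e(z)).\tag{5}$$

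Let $\bar x(z)$ be the expectation of $\hat x(z)$ over the seeds, and define $d_i$ from $\bar x$ as $\hat d_i$ was defined from $\hat x$. Take $g_i$ to be that of $\bar B$. For $s\ge z_i$, the number $\bar x_i(s,z_{-i})$ is an average of values of $g_i$ at levels at least $z_i$. Also $\bar x_i(z)\ge(1-\delta)g_i(z_i)$. Therefore
$$d_i(z)\le\max_{s\ge z_i}g_i(s)-g_i(z_i)+\frac{\delta}{1-\delta}\,\bar x_i(z).$$
Use $z_i\ge\delta$, (3) and (5). Whenever $e(z)\le1$, we get
$$\sum_i(1+z_i)d_i(z)\le\Big(1+\frac1\delta\Big)2\delta^2+\frac{2\delta}{1-\delta}\le5\delta.$$

For $s\ge z_i$, the number $(1+z_i)\hat x_i(s,z_{-i})$ is an average of $m$ independent samples in $[0,2]$. The absolute errors of these at most $nL$ averages have expected sum at most $\zeta$. A profile can fail to be good only if that sum exceeds $\delta$ or $e(z)>1$. By Markov's inequality, over the seeds and $z\sim\pi'$, this has probability at most $\zeta/\delta+T\zeta\le2T\zeta$. By (1), for $z\sim\pi$, some seller is unsafe with probability at most $8n^2LT\zeta$.

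*Step 3: revenue.* Since $\theta\le z$, it suffices to bound the profit at $z$. Let $\hat\Phi(z)=\frac1m\sum_jP(o_j(z),z)$. Since $z\le u$, this lies in $[0,1]$ and has expectation at least $\Phi_{\bar B}(z)$.

When all sellers are safe, the profit is at least $(1-6\delta)\hat\Phi-6\delta\ge\hat\Phi-12\delta$. Otherwise it is $-z\cdot y\ge\hat\Phi-2$. By (1), (5) and Lemma 3.2, the expected revenue is at least
$$\mathrm{val}(A)-4\delta-2T\zeta-12\delta-16n^2LT\zeta\ \ge\ \mathrm{val}(A)-17\delta.$$

*Step 4: running time.* The allocation and payments evaluate $\hat x$ only at profiles that differ from $z$ in at most two coordinates. Each evaluation makes $m$ calls to a recursion of depth less than $T$, whose branching is polynomial in $N/\varepsilon$. ∎

## 4 An Approximation Scheme for (Limited) Full Attention

When values are independent, we can avoid the additive loss and also fix all coins in advance.

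**Theorem 4.1.** *Consider $k$-limited attention with independent, explicitly listed values. Given $\varepsilon\in(0,1)$ and a rational $\gamma>0$, there is a randomized pricing algorithm with these properties.*

1. *It is monotone for every outcome of its coins.*
2. *Its expected profit at every $\theta\ge0$ is nonnegative, and is at least $(1-\varepsilon)\Pi(\theta)$ if $\Pi(\theta)\ge\gamma$.*
3. *For rational $\theta$ it runs in time $N^{f(\varepsilon)}$, where $f(\varepsilon)=(2/\varepsilon)^{O(1/\varepsilon)}$ and $N$ includes the lengths of $\theta$ and $\gamma$.*

**Corollary 4.2.** *Under full or $k$-limited attention with independent, explicitly listed values and costs, there is a universally truthful mechanism with expected revenue at least $(1-\varepsilon)\mathrm{OPT}$, running in polynomial time for fixed $\varepsilon$. With probability at least $1-\varepsilon$, the deterministic mechanism selected by its coins itself has expected revenue at least $(1-\varepsilon)\mathrm{OPT}$.*

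*Proof.* Let $\gamma$ be the least positive number of the form $(v-\theta_i(c_i))\Pr[v_i\ge v]$, with $v$ and $c_i$ in the supports for item $i$. If there is none, display nothing. Otherwise $\Pi(\theta(c))$ is always zero or at least $\gamma$. Apply Theorem 4.1 with accuracy $\varepsilon^2$, and then Lemma 2.1. No outcome of the coins gives expected revenue above $\mathrm{OPT}$, so the last claim follows from Markov's inequality. ∎

To prove Theorem 4.1, we first restrict prices to a grid that does not depend on costs. We then optimize a rounded objective exactly over a fixed family of displays. In this section $\delta=1/\lceil18/\varepsilon\rceil$, and the auxiliary notation of Section 3 is no longer in force.

### 4.1 A Price Grid

The *grid prices* of item $i$ are the nonnegative numbers $v-\delta^2\gamma(1+\delta^3)^t$, where $v$ is in the support of $\mathcal V_i$ and $t\ge0$ is an integer. Their number and lengths are polynomial in $N/\delta$. Let $V(\theta)$ be the best profit of a display with grid prices.

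**Lemma 4.3.** *If $\Pi(\theta)\ge\gamma$, then $V(\theta)\ge(1-8\delta)\Pi(\theta)$.*

*Proof.* Write $\Pi=\Pi(\theta)$. Take any display, with margins $\mu_i=p_i-\theta_i$. Delete the items that are never accepted and those with $\mu_i<\delta\gamma$. By substitution, this loses at most $\delta\Pi$. For each remaining item, let $v_i^+$ be the least support point that is at least $p_i$, and put $w_i=v_i^+-\theta_i$.

We claim that $\sum_ix_iw_i\le4\Pi$. Items with $w_i\le2\Pi$ contribute at most $2\Pi$. Consider showing only the other items, at prices $v_i^+$. That display earns at most $\Pi$, so it makes a sale with probability at most $\frac12$. By independence, each of its items sells with probability at least $\frac12\Pr[v_i\ge v_i^+]\ge\frac12x_i$. These items therefore contribute at most $2\Pi$ as well.

By the claim, deleting the items with $\mu_i<\delta w_i$ loses at most $4\delta\Pi$. For each item that is left, $v_i^+-p_i+\delta\mu_i$ lies in $[\delta^2\gamma,w_i]$. Rounding it up to the form $\delta^2\gamma(1+\delta^3)^t$ adds at most $\delta^3w_i\le\delta^2\mu_i$. So there is a grid price $p_i-\Delta_i$ with
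$$\delta\mu_i\le\Delta_i\le(\delta+\delta^2)\mu_i.$$

We finish with the discounting argument attributed to Nisan (see [6]). A buyer who bought $i$ before the discounts now buys some $j$ with $\Delta_j\ge\Delta_i$, so $\mu_j\ge\mu_i/(1+\delta)$. The new margin is at least
$$\frac{1-\delta-\delta^2}{1+\delta}\,\mu_i\ge(1-3\delta)\mu_i.$$
Taking the supremum over displays gives $V\ge(1-3\delta)(1-5\delta)\Pi$. ∎

### 4.2 Monotone Selection of Offers

An *offer system* gives each item a finite set of offers. An offer $a$ for item $i(a)$ has a price $p_a$ and a random *rank* $U_a\in\{0,1,\dots,R\}$ with an explicitly listed distribution. Ranks for different items are independent, and are never equal unless both are zero. A display is a set $S$ of at most $k$ offers for distinct items. The buyer takes the offer with the highest positive rank, if there is one.

Write $q_a(\ell)=\Pr[U_a\ge\ell]$ and $q_a=q_a(1)$. The sale probability of $a\in S$ is
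$$x_a(S)=\sum_{\ell\ge1}\Pr[U_a=\ell]\prod_{b\in S\setminus a}(1-q_b(\ell)).\tag{6}$$
Substitution clearly holds. With margins $\mu_a=p_a-\theta_{i(a)}$, let $V(\theta)=\max_S\sum_{a\in S}\mu_ax_a(S)$.

**Lemma 4.4.** *For every offer system there is a randomized algorithm that is monotone for every outcome of its coins and has expected profit at least $(1-10\delta)V(\theta)$ for every $\theta$. Its running time is polynomial in the input length, with exponent $(1/\delta)^{O(1/\delta)}$.*

Two earlier ideas enter the construction. Guessing a coarse distribution of the buyer's best utility and then running a dynamic program is the approach of Bowers et al. [3]. Rounding sale probabilities to a randomly shifted grid, excluding sellers near its boundaries, and fixing the tie-breaking is the approach of Liu, Zhang and Wang [15].

The difficulty in combining them is that the exclusions change the other sale probabilities, possibly by much more than their distance from a boundary. We shift each seller's grid independently. The total effect of the exclusions is then concentrated, and the guess can anticipate it.

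**Coins.** Draw $j$ uniformly from $\{0,\dots,1/\delta-1\}$ and set
$$\beta=\delta^{12j},\qquad\sigma=\delta^{12}\beta,\qquad h=\delta^3\beta,\qquad\eta=\delta^5\beta,\qquad W=\frac1{\delta^2\beta},\qquad K=\frac1{\delta\eta}.$$
For each seller, independently draw $\omega_i$ uniformly from $\{0,\dots,W-1\}$.

For $x>0$, let $\lfloor x\rfloor_i$ be the largest number $(1+h)^t\le x$ with $t$ an integer congruent to $\omega_i$ modulo $W$. Put $\lfloor0\rfloor_i=0$. This function is nondecreasing. Since $hW=\delta$,
$$e^{-\delta}x\le\lfloor x\rfloor_i\le x.\tag{7}$$

**Templates.** A *template* $(E,\Lambda)$ consists of a display $E$ with at most $1/(\delta\beta)$ offers and a nonincreasing function $\Lambda:\{1,\dots,R\}\to\{0,\dots,K\}$. Its *checkpoints* are the endpoints of the maximal intervals on which $\Lambda$ is constant. There are at most $2(K+1)\le4K$ of them.

The template assigns an estimate to each offer in $E$, and to each offer for an item not used in $E$:
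$$\hat x_a=\sum_{\ell\ge1}\Pr[U_a=\ell]\,(1-\eta)^{\Lambda(\ell)}\prod_{b\in E\setminus a}(1-q_b(\ell)).$$
The offer is *clear* if $\hat x_a>0$ and, for $t=\lfloor\log_{1+h}\hat x_a\rfloor$, neither $t$ nor $t+1$ is congruent to $\omega_{i(a)}$ modulo $W$.

**The range.** Let $\tilde q_b(\ell)$ be $q_b(\ell)$ rounded down to a multiple of $\eta/n$. A display is *certified* by $(E,\Lambda)$ if it is a disjoint union $E\cup Q$ such that:

- all its offers are clear;
- $q_b\le\sigma$ for every $b\in Q$;
- $\big|\sum_{b\in Q}\tilde q_b(\ell)-\eta\Lambda(\ell)\big|\le3\eta$ at every checkpoint $\ell$.

Let $\mathcal D$ be the family of displays certified by some template. It contains the empty display and does not depend on $\theta$.

> **Algorithm 2: Monotone selection of offers.**
>
> 1. **Draw** $j$ and $\omega_1,\dots,\omega_n$.
> 2. **Read** $\theta$.
> 3. **Return** the display $S\in\mathcal D$ with the largest *score* $\sum_{a\in S}\mu_a\lfloor x_a(S)\rfloor_{i(a)}$. Break ties lexicographically by the choices made for items $1,\dots,n$.

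The next lemma allows the score to be optimized exactly.

**Lemma 4.5.** *If a template certifies $S$, then $\lfloor x_a(S)\rfloor_{i(a)}=\lfloor\hat x_a\rfloor_{i(a)}$ for every $a\in S$.*

*Proof.* Let $M_Q(\ell)=\sum_{b\in Q}q_b(\ell)$. At the checkpoints, $|M_Q(\ell)-\eta\Lambda(\ell)|\le4\eta$. Because $M_Q$ is nonincreasing, this bound holds at every $\ell$. In particular, $M_Q\le2/\delta$.

We use $y\le-\ln(1-y)\le y+y^2$ for $0\le y\le\frac12$. It gives
$$\Big|-\ln\prod_{b\in Q\setminus a}(1-q_b(\ell))-M_Q(\ell)\Big|\le\frac{2\sigma}\delta\le\eta,\qquad\Big|-\ln(1-\eta)^{\Lambda(\ell)}-\eta\Lambda(\ell)\Big|\le\frac\eta\delta.$$
Compare (6) with $\hat x_a$ term by term. We obtain
$$\Big|\ln\frac{x_a(S)}{\hat x_a}\Big|\le5\eta+\frac\eta\delta\le2\delta h\le\ln(1+h).$$
With $t$ as in the definition of a clear offer, both numbers lie in $[(1+h)^{t-1},(1+h)^{t+2})$. Since $a$ is clear, $\lfloor\cdot\rfloor_{i(a)}$ is constant on this interval. ∎

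We now show that the range is rich enough.

**Lemma 4.6.** *For every $\theta$, the maximum score in $\mathcal D$ has expectation at least $(1-8\delta)V(\theta)$.*

*Proof.* Write $V=V(\theta)$ and take an optimal display. By substitution, we may assume that all its margins are positive.

*Step 1: bounding the total acceptance probability.* A truncation of this kind is also used in [15]. Sort the offers by decreasing margin. Let $S_0$ be the shortest prefix with $\prod(1-q_a)\le\delta$, or the whole display if there is none. Then
$$\sum_{a\in S_0}q_a\le1+\ln(1/\delta)\le1/\delta.$$
Suppose some offers were removed, and let $\mu$ be the least margin in $S_0$. Then $V\ge(1-\delta)\mu$. If some offer of $S_0$ has positive rank, the buyer yields at least the margin he yielded before. Otherwise, which has probability at most $\delta$, we lose at most $\mu$. So $S_0$ earns at least $(1-2\delta)V$.

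*Step 2: separating the scales.* Delete the offers with $\sigma<q_a\le\beta$. Each offer is deleted for at most one value of $j$, so the expected loss is at most $\delta V$. Then delete the offers with sale probability zero, which changes no other sale probability. The resulting display $S_1$ has expected profit at least $(1-3\delta)V$.

Condition on $j$. Split $S_1$ into $E=\{a:q_a>\beta\}$ and $Q_1=\{a:q_a\le\sigma\}$. Put $\rho=2/W=2\delta^2\beta$ and
$$\Lambda(\ell)=\big\lfloor(1-\rho)M_{Q_1}(\ell)/\eta\big\rfloor.$$
By Step 1, $(E,\Lambda)$ is a template. It does not depend on the shifts $\omega_i$.

*Step 3: excluding unclear offers.* Every $a\in S_1$ has positive sale probability, so $\hat x_a>0$. The offers of $S_1$ belong to distinct sellers. They are therefore clear independently, each with probability exactly $1-\rho$. In particular, some offer of $E$ is unclear with probability at most $\rho/(\delta\beta)=2\delta$.

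Let $Q$ be the set of clear offers in $Q_1$. Then $M_Q(\ell)$ is a sum of independent terms in $[0,\sigma]$. Its mean is $(1-\rho)M_{Q_1}(\ell)$, and its variance is at most $\rho\sigma/\delta=2\delta\beta\sigma$. Bernstein's inequality gives
$$\Pr\big[|M_Q(\ell)-\mathbf EM_Q(\ell)|>\eta\big]\le2\exp\Big(-\frac{\eta^2}{4\delta\beta\sigma+\frac23\sigma\eta}\Big)\le2\exp\Big(-\frac1{5\delta^3}\Big)\le2\delta^{12/\delta}.$$
The last step uses $\delta^{-2}\ge60\ln(1/\delta)$, which holds for $\delta\le1/18$.

There are at most $4K\le4\delta^{6-12/\delta}$ checkpoints. So, except with probability $8\delta^6\le\delta$, the deviation is at most $\eta$ at all of them. The roundings in $\Lambda$ and $\tilde q$ each add at most $\eta$. Hence $E\cup Q$ is certified with probability at least $1-3\delta$.

*Step 4: the score.* Let $Y=\sum_{a\in E\cup Q}\mu_ax_a(S_1)$, which lies in $[0,V]$. Over all the coins,
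$$\mathbf EY\ge(1-\rho)(1-3\delta)V\ge(1-4\delta)V.$$
By substitution and (7), the score of $E\cup Q$ is at least $e^{-\delta}Y$. When this display is not certified, the maximum score is still nonnegative. Its expectation is thus at least $e^{-\delta}\mathbf EY-3\delta V\ge(1-8\delta)V$. ∎

*Proof of Lemma 4.4.* We analyze Algorithm 2.

*Monotonicity.* Fix the coins. Suppose that raising $\theta_i$ to $\theta_i'$ changes the output from $S$ to $S'\ne S$. Each display scores at least as much as the other at its own input. One comparison is strict, since the tie-breaking order is fixed. Adding the two comparisons gives
$$(\theta_i'-\theta_i)\big(\lfloor x_i(S)\rfloor_i-\lfloor x_i(S')\rfloor_i\big)>0.$$
Since rounding is nondecreasing, $x_i(S)>x_i(S')$. So the true sale probabilities are monotone.

*Profit.* Write the score of the output as $G^+-G^-$, where $G^+$ and $-G^-$ collect the offers of positive and negative margin. Substitution gives $G^+\le V$. The score is nonnegative, so $G^-\le V$ too. By (7), the true profit is at least
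$$G^+-e^\delta G^-\ge(G^+-G^-)-2\delta V.$$
Lemma 4.6 now gives the stated bound.

*Running time.* Enumerate the templates. There are at most $(R+1)^K$ functions $\Lambda$, and $E$ has at most $K$ offers.

Fix a template in which all offers of $E$ are clear. By Lemma 4.5, each eligible offer adds the fixed amount $\mu_a\lfloor\hat x_a\rfloor_{i(a)}$ to the score of any display that the template certifies. Process the items not used in $E$ in index order, choosing for each either nothing or a clear offer with $q_a\le\sigma$. The state records the number of offers chosen and the sums $\sum\tilde q_b(\ell)$ at the checkpoints. Discard sums above $(K+3)\eta$, so that each has at most $n(K+3)+1$ values.

For each state, keep the partial choice with the highest score, breaking ties lexicographically. Partial choices with the same state have the same feasible completions, so this finds the best display certified by the template. Compare the results over all templates in the same order. All numbers involved are rationals of length polynomial in the input length and $K$. Since $K\le\delta^{-12/\delta}$, the time bound follows. ∎

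*Proof of Theorem 4.1.* Create an offer for each item $i$ and grid price $p$. Its rank is zero if $v_i<p$. Otherwise its rank is the position of $(v_i-p,-i)$ in the lexicographically increasing list of all pairs that can arise in this way. This offer system has polynomial size and reproduces the buyer's choice exactly. Lemmas 4.3 and 4.4 prove the theorem, because $(1-8\delta)(1-10\delta)\ge1-\varepsilon$. ∎

## 5 An Approximation Scheme for Cascading Attention

In a cascade the intermediary chooses an order as well as prices. Jain and Wilkens [14] fix the order and lose a factor of two. We make the position of an item part of its offer.

**Theorem 5.1.** *Consider cascading attention with $k\le n$ slots and independent, explicitly listed values. For $\varepsilon\in(0,1)$ there is a randomized pricing algorithm that is monotone for every outcome of its coins and has expected profit at least $(1-\varepsilon)\Pi(\theta)$ for every $\theta\ge0$. It has the running time of Theorem 4.1. For independent, explicitly listed costs, the conclusions of Corollary 4.2 hold in this model too.*

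*Proof.* Items priced above their support can be deleted. Raising any other price to the least support point at or above it leaves the buyer's behavior unchanged and cannot lower profit. So support prices suffice.

Create an offer $(i,p,s)$ for each item $i$, support price $p$ and label $s\in\{1,\dots,n\}$. Its rank is zero if $v_i<p$. Otherwise its rank is the position of $(-s,-i)$ in the lexicographically increasing list of all such pairs.

Present a set of offers in increasing order of $(s,i)$. The first accepted offer is then the one with the highest positive rank. Every cascade with support prices arises in this way, so $V(\theta)=\Pi(\theta)$. Lemma 4.4 gives the algorithm, and the mechanism follows as in Corollary 4.2. ∎

## 6 Conclusion and Open Questions

For independent, explicitly listed values and costs, an intermediary can approach the optimal revenue truthfully in all three attention models. Under the assumptions of Theorem 3.1, it can also use any pricing algorithm at a small additive cost. Several questions remain.

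1. Can the loss in Theorem 3.1 be made $\varepsilon\cdot\mathrm{OPT}$? Our bound is weak when margins are a small fraction of prices.
2. Can the exponent of the running time be made independent of $\varepsilon$?
3. Is there a deterministic monotone approximation scheme that is near-optimal at every cost vector?
4. Do the schemes extend to continuous value distributions given by oracles?
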